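# On the limits of eigenvalue tests for the sphericity of a high-dimensional mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** John's test mistakes a spherical scale mixture for a non-spherical population. Li and Yao repaired it with information that the sample eigenvalues do not contain. We ask whether another function of the eigenvalues could have served, and we find the exact cost of using eigenvalues only. When $p\ge n$, no such test that is valid for all scales has any power. When $p/n\to c<1$, the usual detection boundary $n^{-1/2}$ is replaced by one of $n^{-1/4},n^{-1/6},n^{-1/8},\dots$, or detection is impossible. The exponent is set by the first negative Hankel determinant of a formal free convolution root of the alternative spectrum. Every exponent occurs, and one alternative can pass through infinitely many of them as $c$ grows. We obtain the power envelope at each boundary and construct a test that attains it without knowing the exponent.

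## 1. Introduction

A $p$-dimensional normal scale mixture is a vector
$$\mathbf x=w\,\Sigma^{1/2}\mathbf z,$$
where $\mathbf z\sim N(0,I_p)$, the matrix $\Sigma$ is positive definite, and $w$ is an independent positive variable. The law $G$ of $w^2$ is the mixing distribution. The mixture is spherical if $\Sigma$ is proportional to $I_p$. For a sample of size $n$, put $Z=(\mathbf z_1,\dots,\mathbf z_n)$ and $D=\operatorname{diag}(w_1^2,\dots,w_n^2)$. The sample covariance matrix is
$$B_n=n^{-1}\Sigma^{1/2}ZDZ'\Sigma^{1/2}.$$
We call a test *spectral* if it depends only on the eigenvalues of $B_n$.

Without mixing, spectral tests of sphericity are well understood. The test of John (1972) detects $\Sigma=I_p+\varepsilon A$, with $A$ a bounded perturbation of full rank, at $\varepsilon\asymp n^{-1/2}$. This is the optimal order for any test (Cai and Ma, 2013; see Hansen, Ploberger and Tong, 2026, for local optimality). Onatski, Moreira and Hallin (2013, 2014) found the power envelope of spectral tests against perturbations of finite rank. Dobriban (2017) optimized linear spectral statistics against spikes over a known non-spherical background.

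Li and Yao (2018) showed that John's test loses all control of its size under a spherical mixture. Their remedy permutes the coordinates of each observation. Other remedies normalize the observations (Zou et al., 2014; Wang and Lopes, 2023). None of these procedures is spectral. Is that unavoidable? We have not found this question in the literature.

The answer depends on $c=\lim p/n$ and on the limiting spectral distribution $\nu$ of $A$, which we call the *shape*. Table 1 gives four cases.

**Table 1.** Detection boundary in $\varepsilon$ for spectral tests that are valid for all spherical mixtures. The precise statements are Theorems 1–4.

| Shape $\nu$ | $n^{-1/4}$ | $n^{-1/6}$ | Slower rates | No detection |
|---|---|---|---|---|
| Two-point | $c<1$ | – | – | $c\ge1$ |
| Arcsine (AR(1) correlation) | $c<1/2$ | – | – | $c\ge1/2$ |
| Uniform | $c<1/5$ | $1/5<c<0.351\ldots$ | infinitely many | $c\ge c^{(\infty)}$ |
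| Semicircle | – | – | – | every $c$ |

The mechanism is as follows. For any $\Sigma$ one can solve for the moments that a mixing distribution would need in order to produce the same limiting spectrum. A spectral test can reject only by showing that these numbers are not the moments of a probability measure. If the first violation occurs at order $2r$, its size is $\varepsilon^{2r}$, whereas the noise has size $1/n$.

Several ingredients come from earlier work. The link between compression and free convolution powers is due to Nica and Speicher (1996). Hankel determinants were used for classical mixtures by Lindsay (1989), and for the order of a population spectrum by Qin and Li (2016). Moment matching and Gauss quadrature are established tools for mixtures (Wu and Yang, 2020). Our expansion of the likelihood uses Schwinger–Dyson equations, as in Collins, Guionnet and Maurel-Segala (2009).

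Section 2 describes how mixing and non-sphericity can be exchanged, and gives the limit theorems we need. Section 3 contains the power envelope and the optimal test. The proofs are in Section 4.

## 2. High-dimensional theory for the eigenvalues of $B_n$

### 2.1. An exact exchange between mixing and non-sphericity

Write $P_{\Sigma,D}$ for the law of the eigenvalues of $B_n$ given $D$, and $E_{\Sigma,D}$ for the corresponding expectation. This law depends only on the spectra of $\Sigma$ and $D$, so we also allow non-diagonal $D$. Write $F^M$ for the empirical spectral distribution of a matrix $M$, and put $F_n=F^{B_n}$, $G_n=F^D$ and $H_p=F^\Sigma$.

**Theorem 1.**

1) *If $p\le n$ and $V$ is a uniformly distributed $n\times p$ matrix with orthonormal columns, then $P_{I,D}=\mathrm E\,P_{V'DV,\,I}$.*

2) *If $p\ge n$, then $P_{\Sigma,D}=\mathrm E\,P_{I,C}$ for a random matrix $C$ with spectrum in $[\lambda_{\min}(\Sigma)\lambda_{\min}(D),\ \lambda_{\max}(\Sigma)\lambda_{\max}(D)]$. Hence a spectral test whose size is at most $\alpha$ for all values of the scales has power at most $\alpha$ against every alternative.*

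This elementary statement settles the case $p\ge n$. From now on we assume the following.

*Assumption* (a). We have $p\le n$ and $c_n=p/n\to c\in(0,1]$.

*Assumption* (b). The entries of $Z$ are i.i.d. $N(0,1)$ and independent of the scales.

### 2.2. The twin of a spectral distribution

By a *functional* we mean a linear map $L$ on real polynomials with $L(1)=1$. Compactly supported probability measures are examples, and convergence of functionals means convergence of each moment. The free cumulants $\kappa_j(L)$ are defined by the usual polynomial formulae in the moments. For $s>0$, define $\mathcal T_sL$ by
$$\kappa_j(\mathcal T_sL)=s^{1-j}\kappa_j(L),\qquad j\ge1.$$
These maps satisfy $\mathcal T_s\mathcal T_{s'}=\mathcal T_{ss'}$, and they commute with affine changes of variable. We call $\mathcal T_cH$ the *twin* of $H$. As shown in Section 4.3, it is the formal mixing distribution that yields the same limiting spectrum as a normal population with spectrum $H$.

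Let $\mathsf M_r(L)=(L(t^{i+j}))_{0\le i,j\le r}$ be the Hankel matrix. When $\mathsf M_{r-1}(L)\succ0$, put
$$h_r(L)=\min\{L(P^2):P\text{ monic of degree }r\}=\frac{\det\mathsf M_r(L)}{\det\mathsf M_{r-1}(L)}.$$
This quantity is non-negative for a measure.

Fix a compactly supported probability measure $\nu$ with mean 0 and variance 1. Define
$$h_r(c)=h_r(\mathcal T_c\nu),\qquad c^{(r)}=\inf\{c>0:\mathsf M_r(\mathcal T_c\nu)\succ0\},\qquad c^{(\infty)}=\sup_rc^{(r)}.$$

**Proposition 1.**

1) *We have $0=c^{(1)}\le c^{(2)}\le\dots\le1$, and $\mathsf M_r(\mathcal T_c\nu)\succ0$ if and only if $c>c^{(r)}$. If $c^{(r-1)}<c<c^{(r)}$, then $h_r(c)<0$.*

2) *For $c>0$, the twin $\mathcal T_c\nu$ is a compactly supported probability measure if and only if $c\ge c^{(\infty)}$.*

3) *If $c^{(\infty)}>0$ and the Stieltjes transform of $\nu$ is not algebraic, then infinitely many of the intervals $(c^{(r-1)},c^{(r)})$ are non-empty.*

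4) *For every $c<1$ and $r\ge2$, there is a shape with $c^{(r-1)}<c<c^{(r)}$.*

### 2.3. Moment estimators and the likelihood ratio

The limiting spectral distribution of a spherical mixture has free cumulants $c^{j-1}\int t^j\,dG$ (Li and Yao, 2018, equation (10)). Their moment estimators therefore form the functional
$$\hat L(t^j)=c_n^{1-j}\kappa_j(F_n).$$

**Proposition 2.** *Let $\Sigma$ and $D$ be deterministic, with spectra in a fixed compact subset of $(0,\infty)$, and let one of them be the identity. Put $L_n=G_n$ if $\Sigma=I$, and $L_n=\mathcal T_{c_n}H_p$ if $D=I$. Then*
$$\xi_{nj}=n\,c_n^{j/2}\,(\hat L-L_n)\big((t-1)^j\big),\qquad j\ge1,$$
*is $O_P(1)$, uniformly in $(\Sigma,D)$. If $G_n$ and $H_p$ both tend to $\delta_1$, the $\xi_{nj}$ converge jointly to independent normal variables with means $1_{\{j\text{ even}\}}$ and variances $2j$.*

The next result compares two full-rank perturbations of the identity. Each of the two laws may be asymptotically singular with respect to $P_{I,I}$.

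**Proposition 3.** *Let $c<1$. Let $E_0,E_1$ be symmetric $p\times p$ matrices with norms $O(n^{-\eta})$ for some $\eta>0$. Suppose that $\operatorname{tr}E_1^j-\operatorname{tr}E_0^j\to d_j\in\mathbb R$ for every $j\ge1$. Then, under $P_{I+E_0,I}$,*
$$\log\frac{dP_{I+E_1,I}}{dP_{I+E_0,I}}\xrightarrow{D}N(-\tau^2/2,\tau^2),\qquad \tau^2=\sum_{j\ge1}\frac{d_j^2}{2jc^j}.$$

The sum is finite because $d_j=0$ for $j>1/\eta$. Setting $d_j=h^j$ formally recovers the rank-one variance of Onatski, Moreira and Hallin (2013).

## 3. Testing the sphericity of a mixture from its eigenvalues

Let $\phi_n$ be a sequence of spectral tests, possibly randomized. It has *conditional level* $\alpha$ if, for all $0<a<b<\infty$,
$$\limsup_n\ \sup_{aI\preceq D\preceq bI}E_{I,D}\phi_n\le\alpha.$$
It has *level* $\alpha$ if the same holds when the $w_i^2$ are i.i.d. and the supremum is over laws $G$ on $[a,b]$. The first property implies the second. We consider the following alternatives.

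*Assumption* (c). We have $w\equiv1$ and $\Sigma=\sigma^2(I_p+\varepsilon_nA_p)$, where $\sigma$ is fixed, $0<\varepsilon_n\to0$, the symmetric matrices $A_p$ have bounded norm, and $F^{A_p}\to\nu$.

### 3.1. The power envelope

Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *Let $r\ge2$, $c^{(r-1)}<c<1$ and $n\varepsilon_n^{2r}\to\theta\in[0,\infty)$. Put*
$$\beta_r(\theta)=\Phi\!\left(\frac{\theta\,c^r\,|h_r(c)|}{2\sqrt r}-z_\alpha\right).$$

1) *A spectral test of conditional level $\alpha$ has upper limiting power at most $\beta_r(\theta)$ against every sequence satisfying (c). This remains true if the alternative has arbitrary scales in a fixed compact subset of $(0,\infty)$.*

2) *A spectral test of level $\alpha$ has upper limiting power at most $\beta_r(\theta)$ against some sequence satisfying (c). It is enough that the level holds over spherical mixtures with $r$ components.*

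If $c^{(\infty)}<c<1$, the theorem applies with arbitrarily large $r$ and $\theta=0$. It then rules out detection at every polynomial rate. In the sense of part 2), no rate at all is possible.

**Theorem 3.** *Let $c\ge c^{(\infty)}$. For every $\varepsilon_n\to0$ and every spectral test of level $\alpha$, there is a sequence satisfying (c) against which the upper limiting power is at most $\alpha$.*

### 3.2. A test that attains the envelope

Put $y=t/\hat L(t)-1$. As long as $\hat h_1,\dots,\hat h_{j-1}$ are positive, let $\hat P_j$ minimize $\hat L(P(y)^2)$ over monic $P$ of degree $j$, and let $\hat h_j$ be the minimum. If $U=p\operatorname{tr}B_n^2/(\operatorname{tr}B_n)^2-1$ is John's statistic, then $\hat h_1=U/c_n-1$. The $\hat h_j$ are thus higher-order versions of John's statistic.

Let $\hat e_j$ be the sum of the absolute values of the coefficients of $\hat P_j(y)^2-y^{2j}$. Fix an integer $R$ and set
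$$\hat r=\min\{j\le R:\hat h_j\le n^{-1}\log n\}.$$
If there is no such $j$, accept sphericity. Otherwise, reject when
$$\mathcal J_n=\frac{1-n\,c_n^{\hat r}\,\hat h_{\hat r}-\hat e_{\hat r}\log n}{2\sqrt{\hat r}}>z_\alpha.$$
The test is scale invariant. Unlike John's test, it rejects when a determinant is too small.

**Theorem 4.**

1) *The test has conditional level $\alpha$.*

2) *Let $2\le r\le R$, $c^{(r-1)}<c<c^{(r)}$ and $n\varepsilon_n^{2r}\to\theta\in(0,\infty]$. Against every sequence satisfying (c), the power tends to $\beta_r(\theta)$, where $\beta_r(\infty)=1$.*

So for $c^{(r-1)}<c<c^{(r)}$ the detection boundary is exactly $n^{-1/(2r)}$, and $\beta_r$ is the exact envelope under either notion of level. We do not determine the boundary at the exceptional values $c=c^{(r)}<c^{(\infty)}$. Nor do we claim that the envelope is attained when the alternative is itself a mixture.

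### 3.3. Examples

Write $\kappa_j=\kappa_j(\nu)$. The moments of $\mathcal T_c\nu$ of orders 2, 3 and 4 are $1/c$, $\kappa_3/c^2$ and $\kappa_4/c^3+2/c^2$. Hence $h_2(c)=c^{-3}(c+\kappa_4-\kappa_3^2)$, and
$$c^{(2)}=\Big(2+\big(\textstyle\int t^3d\nu\big)^2-\int t^4d\nu\Big)_+,\qquad \beta_2(\theta)=\Phi\!\left(\frac{\theta\,(c^{(2)}-c)}{2\sqrt2\,c}-z_\alpha\right)\quad(c<c^{(2)}).$$

*Two-point shape.* The power study of Li and Yao uses $\nu=(\delta_{-1}+\delta_1)/2$, for which $c^{(2)}=1$. Their consistency condition for diagonal alternatives is $n\varepsilon_n^2\to\infty$. A spectral test needs $n\varepsilon_n^4\to\infty$ when $c<1$, and is powerless at their ratio $p/n=2$.

*AR(1) correlation.* For $\Sigma=(\rho_n^{|i-j|})$ with $0<\rho_n\to0$, we have $\varepsilon_n=\sqrt2\rho_n$ and $\nu$ is the arcsine law. Then $c^{(2)}=1/2$. Since $\mathcal T_{1/2}\nu$ is a two-point law, $c^{(\infty)}=1/2$ as well. For $c<1/2$, the envelope is the limit of
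$$\Phi\!\left(\frac{n\rho_n^4(1-2c)}{\sqrt2\,c}-z_\alpha\right).$$

*Uniform shape.* Here $\kappa_4=-1/5$ and $\kappa_6=2/35$. For symmetric shapes,
$$h_3(c)=c^{-5}\{(c+\kappa_4)^2+\kappa_6-2\kappa_4^2\}.$$
Thus $c^{(2)}=1/5$ and $c^{(3)}=1/5+2/\sqrt{175}$. The Stieltjes transform is a logarithm, so infinitely many exponents occur.

*Semicircular shape.* Every twin is semicircular, so $c^{(\infty)}=0$. The same value is obtained for every freely infinitely divisible shape.

## 4. Proofs

### 4.1. Proof of Theorem 1

For $p\le n$, write $Z=W^{1/2}V'$, where $W=ZZ'$ is independent of the uniformly distributed $V$. With $C=V'DV$, the matrix $ZDZ'=W^{1/2}CW^{1/2}$ has the same eigenvalues as $C^{1/2}WC^{1/2}$. This proves 1). For $p\ge n$, transposition gives $P_{\Sigma,I}=\mathrm E\,P_{I,V'\Sigma V}$, with $V$ now of size $p\times n$.

Fix $D$, and let $O$ be Haar distributed on the orthogonal group $O(n)$. For a $p\times n$ matrix $X$, the law of the eigenvalues of $n^{-1}XODO'X'$ depends only on the eigenvalues of $n^{-1}XX'$. This defines a Markov kernel $\mathsf K_D$ such that
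$$\mathsf K_DP_{\Sigma,D_0}=\mathrm E\,P_{\Sigma,\;D_0^{1/2}ODO'D_0^{1/2}},\qquad\text{in particular}\qquad \mathsf K_DP_{\Sigma,I}=P_{\Sigma,D}.\tag{1}$$
Applying $\mathsf K_D$ to the transposed identity proves 2). ∎

### 4.2. Proof of Proposition 1

We use two known facts.

**(F1)** Let $\mu$ be a non-degenerate compactly supported probability measure, and let $s>1$. Then $\mathcal T_s\mu$ is a dilation of $\mu^{\boxplus s}$, and is a compactly supported probability measure (Nica and Speicher, 1996). Its atoms have masses $(s\mu\{a\}-s+1)_+$ (Belinschi and Bercovici, 2004). These masses sum to less than 1, so its support is infinite.

**(F2)** If $\mathsf M_{r-1}(L)\succ0$, there is an $r$-point probability measure $Q$, the Gauss rule, that agrees with $L$ up to degree $2r-1$. It depends continuously on those moments, and
$$Q(t^{2r})=L(t^{2r})-h_r(L).$$
If also $h_r(L)\ge0$, then $L$ agrees up to degree $2r$ with a finitely supported probability measure.

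Suppose that $\mathsf M_{r-1}(\mathcal T_c\nu)\succ0$ and $h_r(c)\ge0$. By (F2), $\mathcal T_c\nu$ agrees up to degree $2r$ with a non-degenerate measure. Applying $\mathcal T_{c'/c}$ and (F1) gives $\mathsf M_r(\mathcal T_{c'}\nu)\succ0$ for all $c'>c$. Positive definiteness is an open condition, $h_1(c)=1/c$, and (F1) applies to $\nu$ itself. Part 1) follows.

If $c\ge c^{(\infty)}$, all Hankel matrices of $\mathcal T_c\nu$ are positive semidefinite by continuity. Its cumulants grow at most exponentially, and hence so do its moments. Hamburger's theorem then gives a compactly supported measure. The converse follows from (F1). This proves 2).

In 3), put $Q=\mathcal T_{c^{(\infty)}}\nu$. If $Q$ had finite support, its $R$-transform would be algebraic. So would that of $\nu$, and hence the Stieltjes transform of $\nu$. Therefore $Q$ has infinite support. Then $c^{(r)}<c^{(\infty)}$ for every $r$, while $c^{(r)}\uparrow c^{(\infty)}$.

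For 4), take $Q$ with exactly $r$ atoms, mean 0 and variance $1/c$. By (F1), $\mathcal T_{1/c}Q$ has infinite support. By (F2), some measure $\nu$ has the same moments up to degree $2r-1$ and a slightly smaller moment of degree $2r$. For this $\nu$, $\mathsf M_{r-1}(\mathcal T_c\nu)=\mathsf M_{r-1}(Q)\succ0$ and $h_r(c)<h_r(Q)=0$. ∎

### 4.3. Proof of Proposition 2

For a functional $L$, let $F_L$ be the functional with free cumulants $c_n^{j-1}L(t^j)$. Thus $F_{\hat L}=F_n$.

We first check that $F_{L_n}$ is the usual deterministic equivalent of $F_n$. For $\Sigma=I$ this is the formula quoted in Section 2.3. For $D=I$, use the formal $S$-transform: $zS_L(z)$ is the compositional inverse of $\sum_j\kappa_j(L)z^j$. The definitions give
$$S_{F_L}(z)=\frac{S_L(c_nz)}{1+c_nz},\qquad S_{\mathcal T_{c_n}H}(c_nz)=S_H(z).$$
Hence $F_{L_n}$ has $S$-transform $S_{H_p}(z)/(1+c_nz)$, which is the Marčenko–Pastur equation.

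Now apply Theorem 1.1 of Bai and Silverstein (2004), to $B_n$ if $D=I$ and to $p^{-1}D^{1/2}Z'ZD^{1/2}$ if $\Sigma=I$. It states that, for polynomials $f$, the variables $p(F_n-F_{L_n})(f)$ are jointly asymptotically normal. The limit depends only on $c$ and on the limiting population spectrum. Uniform tightness follows by passing to subsequences.

When the limiting population spectrum is $\delta_1$, the limit is that of the white Wishart matrix. Write $f(1+c+2\sqrt c\cos\vartheta)=\sum_{j\ge0}a_j\cos j\vartheta$. The limiting mean is then $\frac12\sum_{j\ge1}a_{2j}$, and the variance is $\frac12\sum_{j\ge1}ja_j^2$ (Bai and Silverstein, 2004, Section 5; Lytova and Pastur, 2009).

It remains to differentiate $L\mapsto F_L$ at $L=\delta_1$ and $c_n=c$. This map is polynomial in the moments, with a polynomial inverse. Put $\mathcal K(g)=g^{-1}+L\big(t/(1-cgt)\big)$, a formal series. Lagrange inversion gives
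$$F_L(x^k)=(k+1)^{-1}\operatorname{Res}_{g=0}\mathcal K^{k+1}.$$
A variation $\dot L$ with $\dot L(1)=0$ therefore produces $\dot F(f)=\operatorname{Res}f(\mathcal K)\,\dot{\mathcal K}\,dg$. At $L=\delta_1$, the substitution $u=cg/(1-cg)$ yields
$$\mathcal K=1+c+u+c/u,\qquad \dot{\mathcal K}\,dg=c^{-1}\sum_{j\ge1}\dot L\big((t-1)^j\big)u^{j-1}\,du.$$
Let $f_j$ be the polynomial corresponding to $2\cos j\vartheta$. Then $f_j(\mathcal K)=c^{-j/2}u^j+c^{j/2}u^{-j}$, so $\dot F(f_j)=c^{j/2-1}\dot L((t-1)^j)$. By the delta method,
$$\xi_{nj}=p(F_n-F_{L_n})(f_j)+o_P(1).$$
The result follows. ∎

### 4.4. Two key lemmas

**Lemma 1.** *Let $B$ be a deterministic $n\times n$ diagonal matrix of bounded norm, and let $V$ be as in Theorem 1, part 1). Then each moment of $F^{V'BV}$ equals that of $\mathcal T_{1/c_n}F^B$ up to $O_P(1/n)$, uniformly in $B$.*

*Proof.* Take $D=I+\delta B$, with $\delta>0$ fixed and $\|\delta B\|\le1/2$. Use the coupling of Section 4.1. Proposition 2 gives $\hat L=F^D+O_P(1/n)$ in each moment. Applied conditionally on $V$, it also gives $\hat L=\mathcal T_{c_n}F^{V'DV}+O_P(1/n)$. Compare the two expressions and undo the affine change of variable. ∎

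Write $\overline{\operatorname{tr}}=p^{-1}\operatorname{tr}$. For symmetric $p\times p$ matrices $A,\Lambda$ and a Haar matrix $O\in O(p)$, put
$$\mathcal I(A,\Lambda)=\log\mathrm E\exp\{p\operatorname{tr}(AO\Lambda O')\}.$$

**Lemma 2.** *For each $m$ there are a constant $C_m$ and a polynomial $\Pi_m$, both independent of $p$, with the following property. If $\|A\|\le1$ and $\|\Lambda\|\le5$, then*
$$\Big|\mathcal I(A,\Lambda)-p^2\,\Pi_m\big(p^{-1},(\overline{\operatorname{tr}}A^j)_j,(\overline{\operatorname{tr}}\Lambda^j)_j\big)\Big|\le C_m\,p^2(\|A\|+p^{-1})^m.$$
*The polynomial involves only finitely many $j$.*

*Proof.* Put $M=O\Lambda O'$. For $s\in[0,1]$, let $\langle\cdot\rangle$ be the Haar expectation tilted by $\exp\{sp\operatorname{tr}(AM)\}$. Then
$$\frac{d}{ds}\mathcal I(sA,\Lambda)=p^2\langle\overline{\operatorname{tr}}(AM)\rangle.$$

Call a word in $A,M$ *pure* if it involves at most one of the two letters. Its trace is then deterministic, and we give it weight 0. Any other word is cyclically equivalent to $W=Y_1X_1\cdots Y_kX_k$, where the $Y_i$ are positive powers of $M$ and the $X_i$ are positive powers of $A$. We give it weight $2k-1$. The weight of a product of traces is the sum of the weights.

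Let $\Omega_{ab}=e_ae_b'-e_be_a'$, and let $\partial_{ab}$ be the derivative at $u=0$ along $M\mapsto e^{u\Omega_{ab}}Me^{-u\Omega_{ab}}$. Then $\partial_{ab}Y_i=\Omega_{ab}Y_i-Y_i\Omega_{ab}$. Invariance of Haar measure gives
$$\langle\partial_{ab}f\rangle=-sp\,\big\langle f\operatorname{tr}\{\Omega_{ab}(MA-AM)\}\big\rangle.$$
Take $f=W_{ba}\Gamma$, where $\Gamma$ is a product of normalized traces of words. Sum over $a,b$ and divide by $p^2$, using
$$\sum_{a,b}(C_1\Omega_{ab}C_2)_{ba}=\operatorname{tr}(C_1C_2')-\operatorname{tr}C_1\operatorname{tr}C_2,\qquad \sum_{a,b}W_{ba}\operatorname{tr}(\Omega_{ab}C)=\operatorname{tr}(WC')-\operatorname{tr}(WC).$$
Write $W=P_iY_iQ_i$, splitting at the $i$th power of $M$, so that $P_1=I$. We obtain
$$\langle\overline{\operatorname{tr}}(W)\Gamma\rangle=\sum_{i=1}^k\langle\overline{\operatorname{tr}}(P_iY_i)\,\overline{\operatorname{tr}}(Q_i)\,\Gamma\rangle-\sum_{i=2}^k\langle\overline{\operatorname{tr}}(P_i)\,\overline{\operatorname{tr}}(Y_iQ_i)\,\Gamma\rangle+\mathcal E.\tag{2}$$
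In both sums, the two new traces have total weight at most $2k-2$. The remainder $\mathcal E$ is a finite signed sum, of a form independent of $p$, of expectations of products of normalized traces. Its terms are of three kinds:

- The transposed terms carry a factor $p^{-1}$ and have the same letters as before.
- The terms from differentiating $\Gamma$ carry a factor $p^{-2}$ and have the same letters as before.
- The terms from the tilt carry a factor $s$ and have one extra $A$ and one extra $M$.

Define the *order* of a term as its number of letters $A$ plus its power of $p^{-1}$. Start from $\langle\overline{\operatorname{tr}}(AM)\rangle$. Apply (2) to every term of order less than $m$ that contains a non-pure word. Each resulting term either has higher order, or has the same order and lower weight. The weight is bounded in terms of the order, so the procedure terminates.

The terms of order less than $m$ that remain are monomials in $s$, $p^{-1}$, $\overline{\operatorname{tr}}A^j$ and $\overline{\operatorname{tr}}\Lambda^j$. Bounding traces by operator norms shows that the other terms total at most $C_m(\|A\|+p^{-1})^m$. Integration over $s$ completes the proof. ∎

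### 4.5. Proof of Proposition 3

Put $\Sigma_i=I+E_i$ and $\mathbb P_i=P_{\Sigma_i,I}$, and let $\Lambda$ be the diagonal matrix of sample eigenvalues. Integrating the Wishart density over the eigenvectors gives
$$\ell_n:=\log\frac{d\mathbb P_1}{d\mathbb P_0}=\text{const}+\mathcal I(A_1,\Lambda)-\mathcal I(A_0,\Lambda),\qquad A_i=\frac{I-\Sigma_i^{-1}}{2c_n}.$$
We have $\|A_i\|=O(n^{-\eta})$. Expanding in powers of $E_i$ shows that $\operatorname{tr}A_1^j-\operatorname{tr}A_0^j$ converges for each $j$, because the powers above $1/\eta$ contribute $o(1)$. Also $\|\Lambda\|\le5$ with probability tending to one under both laws.

Apply Lemma 2 with $m$ so large that its error tends to zero. Under both laws,
$$\ell_n=\text{const}+p\,g_n(\hat\beta)+o_P(1).$$
Here $\hat\beta$ is the vector of the first $k$ moments of $F_n$, for a fixed $k>1/\eta$. The polynomial $g_n$ is $p$ times the difference of the two values of $\Pi_m$. It has bounded degree and convergent coefficients.

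Let $\xi_n=(\xi_{n1},\dots,\xi_{nk})$ be centred as in Proposition 2 for $\Sigma_0$. Under $\mathbb P_0$ it tends to $N(\mu,\Psi)$, where $\Psi=\operatorname{diag}(2j)$. All moments of $F^{E_i}$ tend to zero, so the moment–cumulant formula gives
$$n\big(\mathcal T_{c_n}F^{E_1}-\mathcal T_{c_n}F^{E_0}\big)(t^j)\to c^{-j}d_j.$$
Under $\mathbb P_1$, therefore, $\xi_n$ tends to $N(\mu+b,\Psi)$, where $b_j=c^{-j/2}d_j$.

A Taylor expansion of $g_n$ now gives, under both laws,
$$\ell_n=C_n+v'\xi_n+o_P(1),$$
with deterministic $C_n$ and a fixed vector $v$. Markov's inequality gives $\mathbb P_0(\ell_n>x)\le e^{-x}$ and $\mathbb P_1(\ell_n<-x)\le e^{-x}$. Hence $C_n$ is bounded, $\ell_n$ is tight under both laws, and the laws are mutually contiguous.

By Le Cam's first lemma, every subsequential limit of $\ell_n$ under $\mathbb P_0$ is $N(-v'\Psi v/2,\,v'\Psi v)$. His third lemma gives $b=\Psi v$ (van der Vaart, 1998, Chapter 6). Thus $v'\Psi v=b'\Psi^{-1}b=\tau^2$. ∎

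### 4.6. Proof of Theorem 2

By rescaling, we may take $\sigma=1$.

*Step 1: averaging.* Suppose that $A$ and $\tilde A$ are random symmetric $p\times p$ matrices of bounded norm such that
$$\operatorname{tr}\tilde A^j-\operatorname{tr}A^j=O_P(1)\quad(j<2r),\qquad \overline{\operatorname{tr}}\tilde A^{2r}-\overline{\operatorname{tr}}A^{2r}\xrightarrow{P}-c^{2r-1}h_r(c).\tag{3}$$
Then there are events $\mathcal G_n$, of probability tending to one, such that Proposition 3 applies to $\varepsilon_nA$ and $\varepsilon_n\tilde A$ along every choice of realizations in $\mathcal G_n$. We have $|d_{2r}|=\theta c^{2r}|h_r(c)|$, and all other $d_j$ vanish. Thus
$$\tau=\frac{\theta c^r|h_r(c)|}{2\sqrt r}.$$
Put $\psi(x)=\Phi(\Phi^{-1}(x)+\tau)$. The Neyman–Pearson lemma gives
$$E_{I+\varepsilon_nA,I}\,\phi_n\le\psi\big(E_{I+\varepsilon_n\tilde A,I}\,\phi_n\big)+o(1).$$
This holds along every choice of realizations, and hence uniformly on $\mathcal G_n$.

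Now suppose that $\tilde A=V'BV$ for a diagonal matrix $B$ independent of $V$. By Theorem 1, the average of $E_{I+\varepsilon_n\tilde A,I}\phi_n$ is the rejection probability of the spherical mixture with $D=I+\varepsilon_nB$. If this is at most $\alpha+o(1)$, concavity of $\psi$ gives
$$\mathrm E\,E_{I+\varepsilon_nA,I}\,\phi_n\le\psi(\alpha)+o(1)=\beta_r(\theta)+o(1).\tag{4}$$

*Step 2: part 1).* Let $A=A_p$ be the given sequence, and let $Q$ be the $r$-point Gauss rule of $\mathcal T_c\nu$. For large $n$, the functional $\mathcal T_{c_n}F^{A_p}$ also has an $r$-point Gauss rule $Q_n$, and $Q_n\to Q$.

Let the diagonal matrix $B$ contain each node of $Q_n$ with multiplicity $n$ times its weight, up to rounding. By Lemma 1, the moments of $F^{V'BV}$ and $F^{A_p}$ agree up to $O_P(1/n)$ through degree $2r-1$. By (F2), $Q$ and $\mathcal T_c\nu$ differ by $-h_r(c)$ in their $2r$th moment, and hence in their $2r$th cumulant. The map $\mathcal T_{1/c}$ multiplies this difference by $c^{2r-1}$. Thus (3) holds, and (4) is the required bound.

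If the alternative has scales $D$, replace $\phi_n$ by its composition with $\mathsf K_D$. By (1), the new test still has conditional level $\alpha$. Its power at $(\Sigma,I)$ equals the power of $\phi_n$ at $(\Sigma,D)$. Random scales are handled by conditioning.

*Step 3: part 2).* Let the diagonal entries of $B$ be i.i.d. with law $Q$. Then $D=I+\varepsilon_nB$ comes from a spherical mixture with $r$ components.

Let $\mathbf m_n$ and $\mathbf m$ be the vectors of the first $2r-1$ moments of $\mathcal T_{1/c_n}F^B$ and of $\nu$. Then $\mathbf m_n\to\mathbf m$ in probability. Choose $\delta_n\to0$ such that $\|\mathbf m_n-\mathbf m\|\le\delta_n^2$ with probability tending to one.

Since $1>c^{(r-1)}$, we have $\mathsf M_{r-1}(\nu)\succ0$. On the event just defined, the moment vector $\mathbf m+(\mathbf m_n-\mathbf m)/\delta_n$ therefore has a Gauss rule $\nu_n'$ with bounded nodes, for large $n$. The measure
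$$\nu_n=(1-\delta_n)\nu+\delta_n\nu_n'$$
has moments $\mathbf m_n$ and tends to $\nu$.

Let $A$ be diagonal, with entries the $(i-\frac12)/p$ quantiles of $\nu_n$. Off the event, use the quantiles of $\nu$. Then $\operatorname{tr}A^j=p\,\nu_n(t^j)+O(1)$ on the event, and every sequence of realizations of $A$ satisfies (c). Lemma 1, applied conditionally on $B$, gives (3) with $\tilde A=V'BV$. By (4), for each $n$ some realization of $A$ has power at most $\beta_r(\theta)+o(1)$. ∎

### 4.7. Proof of Theorem 3

Take $\sigma=1$. By Proposition 1, $Q=\mathcal T_c\nu$ is a compactly supported probability measure. Let $B$ have i.i.d. diagonal entries with law $Q$, and put $A=V'BV$. Then $A$ has bounded norm, and $F^A\to\nu$ in probability by Lemma 1.

By Theorem 1, the average power against $I+\varepsilon_nA$ equals the rejection probability of the spherical mixture with $D=I+\varepsilon_nB$. This is at most $\alpha+o(1)$. Restrict to events of probability tending to one on which $F^A\to\nu$ uniformly. Choose in each event a realization whose power is at most the conditional average. ∎

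### 4.8. Proof of Theorem 4

*Level.* It suffices to consider an arbitrary deterministic sequence of scales. By scale invariance, assume $G_n(t)=1$. The supports then lie in a fixed compact interval. Let $h_{nj}$ be the minimum of $\int P^2dG_n$ over monic $P$ of degree $j$. A minimizer can be chosen with all roots in that interval, so its coefficients are bounded.

Pass to a subsequence along which $G_n\to G$ and each $nh_{nj}$, $j\le R$, converges in $[0,\infty]$. Let $s$ be the first index with a finite limit, or $s=R+1$ if there is none.

By Proposition 2, $\hat L(t)=1+O_P(1/n)$ and $\zeta_k:=n(\hat L-G_n)(y^k)=O_P(1)$. With probability tending to one, $\max_{k\le2R}|\zeta_k|\le\frac12\log n$. On this event, whenever $\hat P_j$ is defined,
$$nc_n^j\hat h_j+\hat e_j\log n\ \ge\ nc_n^j\,G_n\big(\hat P_j(y)^2\big)+c_n^j\zeta_{2j}+\tfrac12\hat e_j\log n.\tag{5}$$
For $j<s$, the first term on the right is at least $nc_n^jh_{nj}/\hat L(t)^{2j}$, which tends to infinity. So the probability of rejecting with $\hat r<s$ tends to zero. This finishes the case $s=R+1$.

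Let $s\le R$. If the procedure reaches order $s$, inserting the minimizer for $h_{ns}$ shows that $\hat h_s\le O_P(1/n)$. The procedure then stops there with probability tending to one. Thus only rejection with $\hat r=s$ matters.

If $G\ne\delta_1$, then $G_n(y^{2s})$ has a positive limit, and $G_n(\hat P_s(y)^2)\ge G_n(y^{2s})-O_P(1)\,\hat e_s$. The first and third terms on the right of (5) are non-negative, so their sum tends to infinity. The rejection probability tends to zero.

If $G=\delta_1$, the right side of (5) is at least $c_n^s\zeta_{2s}=\xi_{n,2s}+o_P(1)$, which tends to $N(1,4s)$. Rejection requires the left side to be below $1-2\sqrt s\,z_\alpha$. The upper limit of its probability is therefore at most $\alpha$.

*Power.* By scale invariance, assume $\sigma=1$ and $\operatorname{tr}A_p=0$. This changes $\varepsilon_n$ only by a factor tending to one. For $k\ge2$, Proposition 2 gives
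$$\hat L(y^k)=\varepsilon_n^k\,\{\mathcal T_c\nu(t^k)+o(1)\}+n^{-1}c_n^{-k/2}\{\xi_{nk}+o_P(1)\},$$
and $\hat L(y)=0$. For $k<2r$ we have $n\varepsilon_n^k\to\infty$ at least at a polynomial rate, so $\varepsilon_n^{-k}\hat L(y^k)\to\mathcal T_c\nu(t^k)$ in probability.

For $j<r$, it follows that $\hat h_j=\varepsilon_n^{2j}\{h_j(c)+o_P(1)\}$. This exceeds $n^{-1}\log n$ with probability tending to one. It also follows that $\hat e_r=O_P(\varepsilon_n)$, and hence $\hat e_r\log n=o_P(n\varepsilon_n^{2r})$.

Finally, $\hat h_r-\hat L(y^{2r})$ equals $\varepsilon_n^{2r}$ times a continuous function of the rescaled lower moments. Therefore
$$nc_n^r\hat h_r=n\varepsilon_n^{2r}c^r\{h_r(c)+o_P(1)\}+\xi_{n,2r}+o_P(1).$$
Since $h_r(c)<0$, we have $\hat r=r$ with probability tending to one, and
$$\mathcal J_n=\frac{n\varepsilon_n^{2r}c^r\{|h_r(c)|+o_P(1)\}}{2\sqrt r}+\frac{1-\xi_{n,2r}}{2\sqrt r}+o_P(1).$$
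The second term tends to $N(0,1)$, which completes the proof. ∎
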